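# Note on recovering the bias of variational inference from its variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks whether the variance of the importance weighted log-likelihood estimator determines its bias. At a fixed number of samples it does not. We prove that the sequence of variances does: it determines the distribution of the normalized likelihood ratio, and hence every variational gap. We then give an explicit series in the variances, with universal positive coefficients, that upper bounds the gap, exceeds it by at most a second-order term, and is asymptotically exact. The likelihood ratio itself may have infinite variance. We also find exactly when the bias is asymptotically half the variance, and in what sense a smaller variance implies a tighter bound.

## 1 Introduction

Consider a model $p(\mathbf v,\mathbf h)$ with data $\mathbf v$ and latent variable $\mathbf h$, and a proposal $q(\mathbf h)$ with the same support as the posterior. For $\mathbf h\sim q$, the likelihood ratio $X=p(\mathbf v,\mathbf h)/q(\mathbf h)$ is a positive unbiased estimator of $p(\mathbf v)$. Given independent copies $X^{(1)},X^{(2)},\dots$, put

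$$X_K:=\frac1K\sum_{j=1}^K X^{(j)},\qquad Y_K:=\log X_K .$$

Then $\mathbb E[Y_1]$ is the *evidence lower bound*, and $\mathbb E[Y_K]$ is the *importance weighted lower bound* of Burda et al. (2016). As an estimator of $\log p(\mathbf v)$, $Y_K$ has a downward bias, called the *variational gap*, and a variance:

$$\Delta_K:=\log\mathbb E[X]-\mathbb E[Y_K],\qquad \sigma_K^2:=\operatorname{Var}(Y_K).$$

One way to relate the two is to expand the logarithm around $\mathbb E[X]$. Under moment conditions this gives $\Delta_K\sim \operatorname{Var}(X)/(2K\,\mathbb E[X]^2)$ (Maddison et al., 2017; Nowozin, 2018; Domke and Sheldon, 2018). It also gives the rule $\Delta_K\sim\sigma_K^2/2$, known in free energy estimation from Zuckerman and Woolf (2002), who studied heavy-tailed examples as well.

Another way, due to Huang and Courville (2019), passes through the median. With $\tau_K^2=\operatorname{Var}(X_K)$, they obtain the non-asymptotic bound

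$$\Delta_K\le \frac{\tau_K}{p(\mathbf v)-\tau_K}+\sigma_K\qquad\text{if }\tau_K<p(\mathbf v).$$

In the opposite direction, Burda et al. (2016, Appendix B) bound the mean absolute deviation of $Y_K$ by $2+2\Delta_K$.

The displayed bound is of order $K^{-1/2}$ when the gap is of order $K^{-1}$. Like the expansions, it requires $\operatorname{Var}(X)<\infty$, which appears to fail for variational autoencoders (Mattei and Frellsen, 2022). The bound of Struski et al. (2023) avoids this assumption, but involves $\mathbb E[X]\,\mathbb E[1/X_K]$. It would be preferable to use only the variance on the log scale, which Huang et al. (2019) proposed as an indicator of tightness.

There is an immediate obstacle. Let $X=N^2$ with probability $1/N$, and $X=1$ otherwise. As $N\to\infty$, we have $\sigma_K\to0$ and $\Delta_K\to\infty$ for each fixed $K$. So no finite collection of the $\sigma_K$ controls the gap.

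We ask instead whether the *whole sequence* $(\sigma_K)$ determines the gap. We have not seen this question considered before, and the answer is yes (Proposition 2). Moreover, the dependence is linear up to second order, with explicit coefficients (Proposition 3). For the evidence lower bound, the resulting inequality reads

$$\mathrm{KL}\big(q(\mathbf h)\,\|\,p(\mathbf h|\mathbf v)\big)\le \frac12\sigma_1^2+\frac16\sigma_2^2+\frac7{66}\sigma_3^2+\frac{43}{550}\sigma_4^2+\cdots$$

The ratio of the corresponding series to $\Delta_K$ tends to one as $K\to\infty$, however heavy the upper tail of $X$ is. These results involve infinitely many variances, as they must. They describe how bias depends on variance, and are not a diagnostic for a finite run.

## 2 Identifying the gap via an exponential variable

Throughout, we assume only that

$$X>0,\qquad \mathbb E[X]<\infty,\qquad \mathbb E[(\log X)^2]<\infty .$$

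Thus $X$ may also be the output of a joint proposal or a particle filter, with $K$ counting independent runs. Neither $\Delta_K$ nor $\sigma_K$ changes when $X$ is rescaled, so we take $\mathbb E[X]=1$ unless stated otherwise. A tilde marks the quantities attached to a second such variable $\tilde X$.

Let $\psi(t):=-\log\mathbb E[e^{-tX}]$. This is a concave increasing bijection of $[0,\infty)$, smooth on $(0,\infty)$, with $\psi'>0$ and $\psi'(0+)=1$. Define

$$\ell(u):=\log\psi^{-1}(u),\qquad r(u):=\ell(u)-\log u,\qquad r(0):=0.$$

Let $\mathcal F$ be the class of continuous nondecreasing functions on $[0,\infty)$ that vanish at $0$ and are $C^1$ on $(0,\infty)$. Since $\psi^{-1}$ is convex with slope $1$ at the origin, $r\in\mathcal F$. If $X$ is not constant, Jensen's inequality gives $r(u)>0$ for $u>0$.

We write $\mathbb E_K$, $\operatorname{Var}_K$ and $\operatorname{Cov}_K$ for the moments of functions of an exponential variable $U$ with rate $K$. For example, $\operatorname{Var}_K(\log)=\pi^2/6$ for every $K$.

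Our starting point is a form of the Gumbel trick (see, e.g., Maddison et al., 2014). Related Laplace transform formulas for the mean and variance of a logarithm are given by Merhav and Sason (2020).

**Proposition 1.** *For every $K\ge1$, we have $\mathbb E_K[r^2]<\infty$ and*

$$\Delta_K=\mathbb E_K[r],\qquad \sigma_K^2=\operatorname{Var}_K(\ell)-\frac{\pi^2}6=2\operatorname{Cov}_K(r,\log)+\operatorname{Var}_K(r).$$

*Proof.* Take $U$ independent of $X_K$. Then

$$\mathbb P(U/X_K>t)=\mathbb E[e^{-KtX_K}]=e^{-K\psi(t)}=\mathbb P(\psi^{-1}(U)>t).$$

Hence $\log U-Y_K$ has the same distribution as $\ell(U)=\log U+r(U)$. It is square integrable because $|Y_K|\le\max_{j\le K}|\log X^{(j)}|$. Now equate the means and the variances. ∎

We will use three standard facts. First, let $F(u)=1-e^{-Ku}$ and $\bar F=1-F$. Suppose $f,g$ are nondecreasing and $C^1$ on $(0,\infty)$, and $f(U)$, $g(U)$ and their product are integrable. Hoeffding's covariance identity says that

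$$\operatorname{Cov}_K(f,g)=\int_0^\infty\operatorname{Cov}_K\big(f,\mathbf 1_{(b,\infty)}\big)\,g'(b)\,db=\iint F(a\wedge b)\bar F(a\vee b)f'(a)g'(b)\,da\,db. \tag{1}$$

Second, comparing densities gives, for $f\ge0$ and $\delta>0$,

$$\mathbb E_K\big[f\,\mathbf 1_{(\delta,\infty)}\big]\le Ke^{-(K-1)\delta}\,\mathbb E_1[f]. \tag{2}$$

Third, if $f\in\mathcal F$ and $\mathbb E_1[f]<\infty$, then $\mathbb E_K[f]=\mathbb E_1[f(U/K)]$ decreases to $0$. In particular $\Delta_K\to0$.

**Proposition 2.** *Let $\mathcal N$ be a set of positive integers with $\sum_{n\in\mathcal N}1/n=\infty$. If $\sigma_n=\tilde\sigma_n$ for all $n\in\mathcal N$, then $X/\mathbb E[X]$ and $\tilde X/\mathbb E[\tilde X]$ have the same distribution. In particular, $\Delta_K=\tilde\Delta_K$ for every $K\ge1$.*

The statement resembles the classical fact that the means of the sample extremes determine a distribution (Chan, 1967). That is a linear moment problem, whereas the variances are quadratic in the unknown function $\ell$. The idea is to factor the difference of two variances, and then apply a maximum principle to the resulting integral equation.

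*Proof.* Put $D=r-\tilde r$ and $g=\ell+\tilde\ell$. By Proposition 1,

$$\sigma_n^2-\tilde\sigma_n^2=\operatorname{Cov}_n(r,g)-\operatorname{Cov}_n(\tilde r,g).$$

For $f=r$ and $f=\tilde r$, the memoryless property of $U$ gives

$$\operatorname{Cov}_n\big(f,\mathbf 1_{(b,\infty)}\big)=\mathbb E_n\big[(f(U)-f(U-b))\,\mathbf 1\{U>b\}\big].$$

Insert this in (1), apply Tonelli's theorem to each $f$, and subtract. We obtain, for all $n\ge1$,

$$\sigma_n^2-\tilde\sigma_n^2=n\int_0^\infty e^{-nu}A(u)\,du,\qquad A(u):=\int_0^u\big(D(u)-D(u-b)\big)\,g'(b)\,db,$$

and $e^{-u}A(u)$ is integrable.

The Laplace transform of $A$ is therefore bounded and analytic on $\{\operatorname{Re}z>1\}$. It vanishes on $\mathcal N\setminus\{1\}$, and these zeros violate the Blaschke condition because $\sum_{n\in\mathcal N}1/n=\infty$. So the transform is identically zero, and $A=0$ almost everywhere.

Next we check that $A$ is continuous on $(0,\infty)$. The function $D$ is continuous on $[0,\infty)$ and $C^1$ away from $0$. Hence, for $u$ in a compact subset of $(0,\infty)$, there is a constant $C$ with $|D(u)-D(u-b)|\le Cb$ for all $0<b<u$. Also, with $t=\psi^{-1}(b)$,

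$$b\,\ell'(b)=\frac{\psi(t)}{t\,\psi'(t)}\le\frac1{\psi'(t)},$$

which is bounded for bounded $b$, and likewise for $\tilde\ell$. The integrand defining $A$ is thus locally bounded, and continuity follows by dominated convergence. Hence $A(u)=0$ for every $u>0$.

Suppose $D(u_1)>0$ for some $u_1$, and let $u_0$ maximize $D$ on $[0,u_1]$. Since $D(0)=0$, we have $u_0>0$. The integrand of $A(u_0)$ is nonnegative, and it is strictly positive for $b$ near $u_0$ because $g'>0$. This contradicts $A(u_0)=0$. So $D\le0$, and by symmetry $D=0$. It follows that $\psi=\tilde\psi$, and the Laplace transform determines the distribution. ∎

## 3 Bounding the gap via the variances

We now make the dependence explicit. Let $H_n=1+\frac12+\dots+\frac1n$, and define positive weights by

$$w_{K,K}:=\frac1{H_K},\qquad w_{K,n}:=\frac1{nH_n}\sum_{m=K}^{n-1}\frac{m\,w_{K,m}}{n-m}\quad(n>K).$$

They do not depend on $X$. For $K=1$ they begin $1,\frac13,\frac7{33},\frac{43}{275}$.

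The same recursion governs the *harmonic descent chain* of Aldous et al. (2024): $nw_{K,n}H_K/K$ is the probability that this chain, started at $n+1$, visits $K+1$. Their Theorem 1.1 says that this probability tends to $6H_K/(\pi^2K)$. Thus $w_{K,n}\sim6/(\pi^2n)$ for fixed $K$, although we will not need this.

**Proposition 3.** *Let*

$$B_K:=\frac12\sum_{n\ge K}w_{K,n}\,\sigma_n^2 .$$

*Then $\Delta_K\le B_K<\infty$ for every $K\ge1$. If $K=I+J$ with positive integers $I,J$, then*

$$0\le B_K-\Delta_K\le\frac12\,\Delta_I\Big(\Delta_J+\frac1J\Big).$$

*If $X$ is not constant, then $B_K/\Delta_K\to1$ as $K\to\infty$.*

In particular, the gap lies between $B_K-\frac12B_I(B_J+1/J)$ and $B_K$, and both ends are functions of the variances alone.

The idea is to replace $\log u$ in Proposition 1 by

$$\lambda(u):=\log(1-e^{-u}).$$

Covariance with $\lambda$ acts on the sequence of gaps as the generator of a Markov chain on the sample sizes, so it can be inverted exactly. The remaining terms are dominated by another covariance with $\lambda$, to which the same inversion applies. We isolate these two steps.

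**Lemma 4.**

*(a) If $f\in\mathcal F$ and $\mathbb E_1[f]<\infty$, then $\sum_{n\ge K}w_{K,n}\operatorname{Cov}_n(f,\lambda)=\mathbb E_K[f]$.*

*(b) If $f,g\in\mathcal F$ and $\mathbb E_1[f^2+g^2]<\infty$, then $0\le\operatorname{Cov}_n(f,g)\le\operatorname{Cov}_n(fg,\lambda)$ for all $n\ge1$.*

*Proof.* (a) Write $f_n=\mathbb E_n[f]$. We have $-\lambda(u)=\sum_{j\ge1}e^{-ju}/j$ and $\mathbb E_n[f(U)e^{-jU}]=\frac n{n+j}f_{n+j}$. By monotone convergence,

$$\operatorname{Cov}_n(f,\lambda)=\sum_{j\ge1}\frac n{j(n+j)}\,(f_n-f_{n+j}),\qquad\text{where}\quad\sum_{j\ge1}\frac n{j(n+j)}=H_n.$$

Let $(N_t)$ be the Markov chain that starts at $K$ and moves from $n$ to $n+j$ with probability $n/(j(n+j)H_n)$. The last display gives

$$\mathbb E[f_{N_t}]-\mathbb E[f_{N_{t+1}}]=\mathbb E\big[\operatorname{Cov}_{N_t}(f,\lambda)/H_{N_t}\big].$$

Sum over $t\ge0$. The left side telescopes to $f_K$, since $0\le f_{N_t}\le f_{K+t}\to0$. The chain visits each state at most once and all terms are nonnegative. So the right side sums to $\sum_{n\ge K}v_n\operatorname{Cov}_n(f,\lambda)/H_n$, where $v_n$ is the probability of visiting $n$. Finally, $v_K=1$ and

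$$v_n=\sum_{m=K}^{n-1}\frac{m\,v_m}{n(n-m)H_m}\qquad(n>K),$$

so $v_n/H_n=w_{K,n}$.

(b) Let $F(u)=1-e^{-nu}$. Nonnegativity follows from (1). Replacing $F(a\wedge b)$ by $F(a\vee b)$ in (1), and using $f(0)=g(0)=0$, gives

$$\operatorname{Cov}_n(f,g)\le\int_0^\infty F(b)\bar F(b)\,(fg)'(b)\,db.$$

On the other hand, keeping only the region $a<b$ in (1) gives

$$\operatorname{Cov}_n(\lambda,fg)\ge\int_0^\infty\Big(\int_0^bF(a)\lambda'(a)\,da\Big)\bar F(b)\,(fg)'(b)\,db.$$

The inner integral is at least $F(b)$, because

$$F(a)\lambda'(a)=e^{-na}\,\frac{e^{na}-1}{e^a-1}\ge ne^{-na}=F'(a).\qquad ∎$$

*Proof of Proposition 3.* Let $\eta(u)=\log u-\lambda(u)$, with $\eta(0)=0$. Its derivative $1/u-1/(e^u-1)$ lies in $[0,\frac12]$, the upper bound being equivalent to $\tanh(u/2)\le u/2$. So $\eta\in\mathcal F$ and $2\eta(u)\le u$. Proposition 1 becomes

$$\sigma_n^2=2\operatorname{Cov}_n(r,\lambda)+\operatorname{Cov}_n(r,\,r+2\eta).$$

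By Lemma 4(b), the last term lies between $0$ and $\operatorname{Cov}_n(r(r+2\eta),\lambda)$. Multiply by $w_{K,n}/2$, sum over $n\ge K$, and apply Lemma 4(a) to $r$ and to $r(r+2\eta)$. This yields

$$0\le B_K-\Delta_K\le\tfrac12\,\mathbb E_K\big[r(U)\,(r(U)+U)\big]<\infty. \tag{3}$$

If $K=I+J$, write $U=U'\wedge U''$, where $U'$ and $U''$ are independent exponentials with rates $I$ and $J$. By monotonicity,

$$r(U)\,(r(U)+U)\le r(U')\,(r(U'')+U'').$$

The right side has expectation $\Delta_I(\Delta_J+1/J)$, which proves the error bound.

For the limit, fix $\varepsilon>0$ and choose $\delta>0$ with $r(\delta)+\delta\le\varepsilon$. By (2), the expectation in (3) is at most $\varepsilon\Delta_K+O(Ke^{-K\delta})$. The second term is $o(\Delta_K)$, because $\Delta_K\ge r(\delta/2)e^{-K\delta/2}$ and $r(\delta/2)>0$. ∎

The error term in Proposition 3 is useful when the gaps are small. When they are large, the standard deviation is a better scale than the variance. The function

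$$\omega(\sigma):=\sqrt{\sigma^2+\pi^2/6}-\pi/\sqrt6,$$

which is comparable to $\min(\sigma^2,\sigma)$, gives a two-sided bound that covers both cases.

**Proposition 5.** *For every $K\ge1$,*

$$\frac1{2+\sqrt2}\sum_{j\ge1}\omega(\sigma_{2^jK})\;\le\;\Delta_K\;\le\;\sum_{j\ge0}\omega(\sigma_{2^jK}).$$

*Proof.* Let $Y,Y'$ be independent copies of $Y_n$. Then $Y_{2n}$ is distributed as $\frac{Y+Y'}2+\log\cosh\frac{Y-Y'}2$. Since $x\mapsto\log\cosh\sqrt x$ is concave,

$$\Delta_n-\Delta_{2n}=\mathbb E\Big[\log\cosh\frac{Y-Y'}2\Big]\le\log\cosh\frac{\sigma_n}{\sqrt2}\le\omega(\sigma_n).$$

For the last step, both functions vanish at $0$, and their derivatives satisfy

$$\frac1{\sqrt2}\tanh\frac\sigma{\sqrt2}\le\min\Big(\frac\sigma2,\frac1{\sqrt2}\Big)\le\frac\sigma{\sqrt{\sigma^2+2}}\le\omega'(\sigma).$$

Summing over $n=K,2K,4K,\dots$ gives the upper bound.

For the lower bound, Proposition 1 and the triangle inequality give $\omega(\sigma_{2n})\le\operatorname{Var}_{2n}(r)^{1/2}$. Since $r(U)=\int_0^\infty\mathbf 1\{U>u\}\,r'(u)\,du$, Minkowski's inequality then gives

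$$\omega(\sigma_{2n})\le\int_0^\infty x\sqrt{1-x^2}\;r'(u)\,du,\qquad x=e^{-nu}.$$

The function $1-(1+x)^{-1/2}$ is concave, so it is at least $x/(2+\sqrt2)$ on $[0,1]$. Multiplying by $\sqrt{1-x^2}$,

$$\frac{x\sqrt{1-x^2}}{2+\sqrt2}\le\sqrt{1-x^2}-\sqrt{1-x}.$$

Over $n=K,2K,4K,\dots$, the right side telescopes to $1-\sqrt{1-e^{-Ku}}\le e^{-Ku}$. It remains to note that $\int_0^\infty e^{-Ku}r'(u)\,du=\Delta_K$. ∎

## 4 Approximating the gap via a single variance

Under the usual moment conditions, the series $B_K$ can be replaced asymptotically by $\sigma_K^2/2$. The next result says exactly when this is valid. When it fails, the half-variance rule underestimates the gap.

**Proposition 6.** *Let $X$ be non-constant with mean one.*

*(a) We always have $\limsup_K\sigma_K^2/(2\Delta_K)\le1$.*

*(b) We have $\Delta_K\sim\sigma_K^2/2$ if and only if $x\mapsto\mathbb E[(X-1)^2\wedge x^2]$ is slowly varying at infinity.*

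*(c) If $\mathbb P(X>x)$ is regularly varying with index $-\alpha$, where $1\le\alpha<2$, then*

$$\frac{\sigma_K^2}{2\Delta_K}\longrightarrow\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}-\Gamma'(1)\in[0,1).$$

The condition in (b) is a form of the classical criterion for $X$ to lie in the domain of attraction of the normal law (Feller, 1971, XVII.5). For $\alpha=3/2$, the limit in (c) is $2-2\log2\approx0.61$. The proof replaces $r$ by a concave function for which both moments can be computed.

*Proof.* Let $Z=X-1$, $G(z)=\mathbb P(Z>z)$ and $c=\frac12\mathbb E[Z^2\mathbf 1\{Z<0\}]$. Define the concave increasing function

$$s(t):=ct+\int_0^\infty(1-e^{-tz})\,G(z)\,dz.$$

The event $Z>0$ contributes exactly $t(s(t)-ct)$ to $\mathbb E[e^{-tZ}-1+tZ]$. Since $Z>-1$, the event $Z<0$ contributes $ct^2(1+o(1))$ as $t\to0$. Therefore

$$t-\psi(t)=\log\big(1+\mathbb E[e^{-tZ}-1+tZ]\big)\sim t\,s(t).$$

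Put $t=\psi^{-1}(u)$, so that $t\ge u$ and $t\sim u$. By concavity, $s(u)\le s(t)\le(t/u)s(u)$. Hence $r(u)=-\log(\psi(t)/t)\sim s(u)$ as $u\to0$.

Concavity also gives

$$\min(1,x)\le \frac{s(x/K)}{s(1/K)}\le\max(1,x). \tag{4}$$

So $\mathbb E_K[s]$ and $\mathbb E_K[s^2]^{1/2}$ are both of order $s(1/K)$, which tends to zero and is at least $s(1)/K$. Splitting at a small $\delta$ and using (2), we get $\mathbb E_K[(r-s)^2]^{1/2}=o(s(1/K))$. In particular $\operatorname{Var}_K(r)=O(s(1/K)^2)$. Proposition 1 and the Cauchy–Schwarz inequality now give

$$\frac{\sigma_K^2}{2\Delta_K}=\frac{\operatorname{Cov}_K(s,\log)}{\mathbb E_K[s]}+o(1). \tag{5}$$

Let $\Lambda$ be the measure $c\,\delta_0+zG(z)\,dz$ on $[0,\infty)$. Its distribution function is $\Lambda(x)=\frac12\mathbb E[Z^2\wedge x^2]$ for $x\ge1$. Direct integration gives $\operatorname{Cov}_K(U,\log U)=1/K$ and $\operatorname{Cov}_K(1-e^{-zU},\log U)=\frac K{K+z}\log(1+z/K)$. Hence

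$$\mathbb E_K[s]=\int\frac{\Lambda(dz)}{K+z},\qquad\operatorname{Cov}_K(s,\log)=\int\kappa(z/K)\,\frac{\Lambda(dz)}{K+z},$$

where $\kappa(x)=\log(1+x)/x$ and $\kappa(0)=1$. The ratio in (5) therefore equals $\int\kappa\,d\rho_K$, where $\rho_K$ is the law of $z/K$ under the probability measure proportional to $\Lambda(dz)/(K+z)$. Since $\kappa\le1$, this proves (a).

As $\kappa$ is continuous and strictly decreasing, the ratio tends to one if and only if $\rho_K((\varepsilon,\infty))\to0$ for every $\varepsilon>0$. If this holds, then

$$\frac{\Lambda(2K)-\Lambda(K)}{3\Lambda(K)}\le\frac{\rho_K((1,2])}{\rho_K([0,1])}\to0,$$

so the monotone function $\Lambda$ is slowly varying. Conversely, if $\Lambda$ is slowly varying, Karamata's theorem says that $\int_x^\infty\Lambda(z)z^{-2}dz\sim\Lambda(x)/x$. Thus

$$\int_{\varepsilon K}^\infty\frac{\Lambda(dz)}z=\int_{\varepsilon K}^\infty\frac{\Lambda(z)}{z^2}\,dz-\frac{\Lambda(\varepsilon K)}{\varepsilon K}=o\Big(\frac{\Lambda(K)}K\Big).$$

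Since $\mathbb E_K[s]\ge\Lambda(K)/(2K)$, we get $\rho_K((\varepsilon,\infty))\to0$. This proves (b).

In case (c), $\int_x^\infty G$ is regularly varying with index $1-\alpha\in(-1,0]$. The term $ct$ is then negligible, and Karamata's theorem for Laplace transforms gives $s(t)\sim\Gamma(2-\alpha)\int_{1/t}^\infty G$ as $t\to0$ (Bingham et al., 1987, Corollary 8.1.7). So the ratio in (4) converges to $x^{\alpha-1}$. By dominated convergence, (5) tends to $\operatorname{Cov}_1(U^{\alpha-1},\log U)/\mathbb E_1[U^{\alpha-1}]$, which is the stated limit. ∎

## 5 Tightening the bound via variance reduction

Mattei and Frellsen (2022) showed that lowering $\operatorname{Var}(X)$ can increase the gap. Since the sequence $(\sigma_n)$ determines the gap, one might expect that lowering all of its terms cannot. This too is false, so a comparison between two estimators needs some slack.

**Proposition 7.** *For every $M$ there are bounded $X$ and $\tilde X$ with $\sigma_n\le\tilde\sigma_n$ for all $n\ge1$, yet $\Delta_1\ge M$ and $\tilde\Delta_1\le2$.*

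*Proof.* We leave the means unnormalized. Put $\varepsilon=10^{-3}$ and $X=e^{-T}$, where $0\le T\le R$ and

$$\mathbb P(T>t)=\frac\varepsilon{(e+t)\log(e+t)}\qquad(0\le t<R).$$

Then $\Delta_1\ge\log(1-\varepsilon)+\varepsilon\log\log(e+R)$. Fix $R$ so that this is at least $M$.

Let $n\ge2$, and let $T_*$ be the $\lceil n/2\rceil$-th smallest of the $n$ copies of $T$. Since $X_n\ge\frac12e^{-T_*}$,

$$0\le\log(X_n\vee\tfrac12)-Y_n\le T_*.$$

The event $T_*>t$ requires $k=\lfloor n/2\rfloor+1\ge2$ copies to exceed $t$. Therefore

$$\mathbb E[T_*^2]\le2^n\varepsilon^k\int_0^\infty\frac{2t\,dt}{(e+t)^2\log^2(e+t)}\le2(4\varepsilon)^{n/2}.$$

The map $x\mapsto\log(x\vee\frac12)$ is $2$-Lipschitz and $\operatorname{Var}(X)\le\varepsilon$, so

$$\sigma_n\le2\sqrt{\varepsilon/n}+\sqrt2\,(4\varepsilon)^{n/4}\le6\sqrt{\varepsilon/n}.$$

That is, $\sigma_n^2\le0.036/n$ for $n\ge2$.

Now let $\tilde X=e^{-\tilde T}$, where $\tilde T$ takes the values $0,1,N$ with probabilities $\frac13,\frac23-\frac1N,\frac1N$, and $N\ge3$. Then $\tilde\Delta_1\le\mathbb E[\tilde T]\le5/3$. The exponential is $1$-Lipschitz on $(-\infty,0]$, so

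$$\tilde\sigma_n^2\ge\frac{\operatorname{Var}(\tilde X)}n\ge\frac{(1-e^{-1})^2}{9n}>\frac{0.04}n.$$

Finally $\tilde\sigma_1^2\ge N-3$, which exceeds $\sigma_1^2$ for large $N$. ∎

The slack required is nevertheless small. Reducing the variance of the log estimator at all sample sizes can loosen the bound only at second order. Even when the gaps are large, the loss is at most a universal factor once the sample size is doubled. Both facts follow from Propositions 3 and 5, because the sums there are increasing in each $\sigma_n$. We record them as our conclusion.

**Corollary 8.** *Let $X$ and $\tilde X$ be positive unbiased estimators of $p(\mathbf v)$ whose logarithms have finite variance. If $\sigma_n\le\tilde\sigma_n$ for all $n\ge2K$, then*

$$\Delta_{2K}\le\min\Big\{\tilde\Delta_{2K}+\tfrac12\tilde\Delta_K\big(\tilde\Delta_K+\tfrac1K\big),\;\;(2+\sqrt2)\,\tilde\Delta_K\Big\},$$

*and $\Delta_n\le(1+o(1))\,\tilde\Delta_n$ as $n\to\infty$.*
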